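\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\Prb}{\operatorname{Pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Maximum Probabilistic Satisfaction in
Learning-Based Temporal Logic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Cai, Xiao, Li, Li,
and Kan on reinforcement learning (RL) for linear temporal logic (LTL)
tasks. The theorem concerns the product of a Markov decision process
(MDP) with an embedded limit-deterministic generalized B\"uchi automaton
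(E-LDGBA). It states that, once two dependent discount factors are close
enough to one, a policy of maximum expected return also has maximum
satisfaction probability. The proof subtracts the Bellman equations of
two discounted problems and evaluates the difference where it is largest.
It needs no recurrent classes, end components, or stopping times, and the
existence of a memoryless policy of maximum satisfaction probability is
obtained as a consequence instead of being assumed. The argument applies
to all optimal policies, including randomized and history-dependent ones.
\end{abstract}

\section{INTRODUCTION}

Linear temporal logic (LTL) describes tasks, such as persistent
surveillance, whose success depends on an entire infinite trajectory
\cite{Baier2008}. When a robot is modeled by a Markov decision process
(MDP), it is natural to ask for a policy that completes the task with the
highest probability. If the MDP is unknown, one would like to use
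reinforcement learning (RL), but RL optimizes a discounted return. It must
therefore be proved that the reward selects the right policies.

Cai \emph{et al.} \cite{Cai2020} translate the task into an embedded
limit-deterministic generalized B\"uchi automaton (E-LDGBA), which
remembers the accepting sets that remain to be visited. Accepting states
are rewarded and discounted by $r_F$, and the other states are discounted
by $\gamma_F$. Their main result \cite[Thm.~3]{Cai2020} is that optimal
policies maximize the satisfaction probability when $r_F\to1$ and
$(1-\gamma_F)/(1-r_F)\to0$. This paper gives a simpler proof of that
result.

\textbf{Related works:} The reward is due to Bozkurt \emph{et al.}
\cite{Bozkurt2020}, whose proof for a single accepting set is the simplest
we know under these limit conditions. It first restricts attention to
memoryless policies, using their sufficiency for B\"uchi objectives. It
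then decomposes the induced chain into bottom strongly connected
components (BSCCs), and treats a return time and two hitting times by the
Markov property and Jensen's inequality. The argument of \cite{Cai2020}
builds on these estimates and adds a block-matrix analysis of transient
and recurrent classes.

Shorter arguments are available when non-accepting steps are not
discounted, i.e., $\gamma_F=1$ \cite{Hahn2019,Hahn2020,Voloshin2023}. The
return then depends only on the number of accepting visits, an observation
that we also use. Continuity extends such results to $\gamma_F$ near one
for each fixed $r_F$. It does not say how near, so it does not cover all
the parameter choices allowed in \cite{Cai2020}. Xuan and Wang
\cite{Xuan2024} showed that, for $\gamma_F=1$ and a fixed policy, the
Bellman update is a multi-step contraction outside the rejecting BSCCs,
and deduced that dynamic programming converges. The row-sum estimate in
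our Lemma~\ref{lem:value} is theirs. Limits of state-dependent discounts
were studied earlier for games \cite{deAlfaro2003,Gimbert2010}, and the
finiteness argument that turns a limit into exact optimality goes back to
Blackwell \cite{Blackwell1962}.

\textbf{Contributions:} We apply the multi-step estimate to the difference
of two \emph{optimal} value functions, and only at a state where that
difference is largest. An accepting state is automatically reachable from
such a state, so states never have to be classified. This bounds the
optimal value from below by the satisfaction probability of every policy,
up to an explicit error (Lemma~\ref{lem:value}), and the theorem follows
in a few lines (Theorem~\ref{thm:main}). The BSCC decomposition, the three
stopping times, and the memoryless sufficiency theorem all drop out. The
only outside results used for Theorem~\ref{thm:main} are the contraction
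mapping theorem and bounded convergence.

\section{PRELIMINARIES}

\subsection{Probabilistic Labeled MDP}

A probabilistic labeled MDP (PL-MDP) $\mathcal{M}$ has a finite state set
$S$, finite nonempty action sets $A(s)$, and a finite set $\Pi$ of atomic
propositions. Action $a\in A(s)$ leads from $s$ to $s'$ with probability
$p_S(s,a,s')$, and a label $l'\subseteq\Pi$ is then drawn with probability
$p_L(s',l')$. The agent observes states and labels, starting from
$(s_0,l_0)$. Thus $\mathcal{M}$ is an ordinary finite labeled MDP on the
pairs $(s,l)$.

In any MDP, a \emph{policy} may randomize and may depend on the whole
history. It is \emph{stationary} if its choice depends only on the current
state.

\subsection{Discounted Return}\label{subsec:DP}

We recall the basic facts of discounted dynamic programming
\cite{Puterman1994}, with their proof. Consider a finite MDP with
transition probabilities $p(x,u,y)$, rewards $R(x)$, and discounts
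$\gamma(x)\in(0,1)$. For a path $x_0u_0x_1u_1\ldots$, put
\[
G_t=\prod_{j=0}^{t-1}\gamma(x_j),\qquad
\mathcal{D}=\sum_{t=0}^{\infty}G_tR(x_t),
\]
where $G_0=1$. The expected return of a policy $\pi$ from $x$ is
$U^\pi(x)=\E^\pi_x[\mathcal{D}]$, and $\pi$ is \emph{optimal at $x$} if it
maximizes this quantity. The right side of the Bellman equation
\begin{equation}
V(x)=R(x)+\gamma(x)\max_u\sum_yp(x,u,y)V(y)\label{eq:bellman}
\end{equation}
is a contraction in the maximum norm, so there is a unique solution $V$.
Let
\[
\Delta(x,u)=V(x)-R(x)-\gamma(x)\sum_yp(x,u,y)V(y)\geq0,
\]
and call the pair $(x,u)$ \emph{greedy} if $\Delta(x,u)=0$. Telescoping
gives
\[
V(x)-U^\pi(x)=\sum_{t=0}^\infty\E^\pi_x\left[G_t\Delta(x_t,u_t)\right].
\]
Since $G_t>0$, we obtain the following.
\begin{itemize}
\item[(D1)] $V=\max_\pi U^\pi$, and choosing one greedy action per state
gives a deterministic stationary policy that is optimal at every state.
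\item[(D2)] A policy is optimal at $x$ if and only if, started at $x$, it
almost surely uses only greedy pairs.
\end{itemize}

\subsection{LTL and Limit-Deterministic Generalized B\"uchi Automaton}

An LDGBA $\mathcal{A}=(Q,\Sigma,\delta,q_0,F)$ has a finite state set
$Q=Q_N\sqcup Q_D$, alphabet $\Sigma=2^\Pi$, and accepting sets
$F=\{F_1,\ldots,F_f\}$ with $f\geq1$ and $F_j\subseteq Q_D$. Reading the
letter $l$ in state $q$ leads to $\delta(q,l)$. The only choices are
$\epsilon$-transitions from $Q_N$ to $Q_D$, which read no letter, and no
transition leaves $Q_D$. A run is accepting if it visits each $F_j$
infinitely often. For every LTL formula $\phi$ there is an LDGBA that
accepts exactly the words satisfying $\phi$ \cite{Sickert2016}.

\section{Problem Statements}\label{sec:problem}

Let $\Prb^\xi_{\mathcal{M}}(\phi)$ be the probability that the labels
$l_0l_1\ldots$ generated under a policy $\xi$ satisfy $\phi$.

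\begin{problem}\label{prob:1}
Given $\mathcal{M}$ and $\phi$, find a policy $\xi$ that maximizes
$\Prb^\xi_{\mathcal{M}}(\phi)$.
\end{problem}

In the standard product of $\mathcal{M}$ with an LDGBA, the automaton
reads the labels and its $\epsilon$-transitions become actions. An LDGBA
for $\phi$ is \emph{suitable} if, for every finite labeled MDP, the
maximum acceptance probability in this product equals the maximum
probability of $\phi$. The automata constructed in \cite{Sickert2016} are
suitable. On this basis \cite{Cai2020} replaces Problem~\ref{prob:1} by an
acceptance problem, Problem~\ref{prob:2} below, and formulates its theorem
for the latter. We do the same. Suitability is needed only to return to
Problem~\ref{prob:1} in Corollary~\ref{cor:phi}.

\section{Automaton Analysis}

This section recalls the construction of \cite{Cai2020} and proves the one
property of it that is needed.

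\subsection{E-LDGBA}

Let $J(q)=\{j:q\in F_j\}$. A \emph{frontier} $T\subseteq\{1,\ldots,f\}$
lists the accepting sets not yet visited in the current round. An empty
frontier means that a new round is due, so the set of pending indices is
$\widehat T=T$ if $T\neq\emptyset$, and $\widehat T=\{1,\ldots,f\}$ if
$T=\emptyset$. The tracking-frontier function is
\[
f_V(q,T)=\begin{cases}
\widehat T\setminus J(q), & \text{if }J(q)\cap\widehat T\neq\emptyset,\\
T, & \text{otherwise.}
\end{cases}
\]

\begin{defn}\label{def:E}
The E-LDGBA of $\mathcal{A}$ has states $(q,T)$ and starts at
$(q_0,\{1,\ldots,f\})$. Each transition $q\to q'$ of $\mathcal{A}$ gives a
transition $(q,T)\to(q',f_V(q,T))$ with the same letter or $\epsilon$. The
accepting sets are $\overline{F}_j=\{(q,T):j\in J(q)\cap\widehat T\}$.
\end{defn}

As in \cite[Alg.~1]{Cai2020}, a state is tested for acceptance before its
indices are deleted. The empty frontier is discussed in
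Remark~\ref{rem:empty}.

\subsection{Embedded Product MDP}

\begin{defn}
The embedded product MDP (EP-MDP) $\mathcal{P}$ has the finite set $X$ of
states $x=(s,l,q,T)$. An action $a\in A(s)$ leads to
$(s',l',\delta(q,l),f_V(q,T))$ with probability $p_S(s,a,s')p_L(s',l')$.
Each $\epsilon$-transition $q\to q'$ is an action that leads surely to
$(s,l,q',f_V(q,T))$. The accepting sets are
$F_j^{\mathcal{P}}=\{x:(q,T)\in\overline{F}_j\}$.
\end{defn}

Let $\Acc$ be the event that every $F_j^{\mathcal{P}}$ is visited
infinitely often. Write $\Prb^\pi[x\models\Acc]$ for its probability under
$\pi$ from $x$, and $\Prb_{\max}[x\models\Acc]$ for the supremum over all
policies.

\begin{problem}\label{prob:2}
Find a policy $\pi$ on $\mathcal{P}$ with
$\Prb^\pi[x\models\Acc]=\Prb_{\max}[x\models\Acc]$.
\end{problem}

\subsection{Properties of EP-MDP}

Let $B=\bigcup_jF_j^{\mathcal{P}}$, and let $N\in\{0,1,\ldots,\infty\}$ be
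the number of visits of a path to $B$. The next lemma is the usual
reduction of several B\"uchi sets to one \cite{Baier2008}, carried out for
frontiers (cf.\ \cite{Oura2020,Cai2020}).

\begin{lem}\label{lem:acc}
For every path of $\mathcal{P}$, the following are equivalent:
(i) $\Acc$ holds; (ii) the component $q$ visits every $F_j$ infinitely
often; (iii) $N=\infty$.
\end{lem}

\begin{IEEEproof}
Clearly (i) implies (ii). If $N<\infty$, then from some time on the path
avoids $B$ and $T$ is constant. From then on $q$ avoids $F_j$ for each $j$
in the nonempty set $\widehat T$. Hence (ii) implies (iii). Finally, each
visit to $B$ deletes a pending index, so under (iii) infinitely many
rounds are completed. Every round after the first deletes every index $j$,
and $j$ can be deleted only at a state of $F_j^{\mathcal{P}}$. This gives
(i).
\end{IEEEproof}

\begin{rem}\label{rem:empty}
The accepting sets printed in \cite{Cai2020} have $T$ in place of
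$\widehat T$. Taken literally, for $f=1$ they allow at most one accepting
visit, so that no word is accepted. Definition~\ref{def:E} counts the
visit that opens a round, which gives the language equivalence asserted in
\cite{Cai2020}. Our results also hold if only the printed sets are
rewarded, provided that no $q$ lies in all the $F_j$. Indeed, of two
successive visits to $B$ at least one then has $T\neq\emptyset$, so the
event $N=\infty$ is unchanged.
\end{rem}

\section{Learning-based Control Synthesis}

The proof of the theorem uses only that $\mathcal{P}$ is a finite MDP and
that $\Acc=\{N=\infty\}$.

\subsection{Reward Design}

For $r_F,\gamma_F\in(0,1)$, the reward and discount functions of
\cite{Bozkurt2020,Cai2020} are
\[
\bigl(R(x),\gamma(x)\bigr)=\begin{cases}
(1-r_F,\;r_F), & \text{if }x\in B,\\
(0,\;\gamma_F), & \text{otherwise.}
\end{cases}
\]
In those works $r_F$ is a function of $\gamma_F$ such that
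\begin{equation}
r_F\to1\quad\text{and}\quad
\rho:=\frac{1-\gamma_F}{1-r_F}\to0
\quad\text{as }\gamma_F\to1^-.\label{eq:regime}
\end{equation}
Define $\mathcal{D}$, $U^\pi$, and $V$ as in Section~\ref{subsec:DP}. If
$m_k$ steps are spent outside $B$ before the $k$th visit to $B$, then
\begin{equation}
0\leq\mathcal{D}=\sum_{k=1}^{N}(1-r_F)\,r_F^{k-1}\gamma_F^{m_k}
\leq1-r_F^N,\label{eq:path}
\end{equation}
where $r_F^\infty=0$. If $r_F$ is held fixed and $\gamma_F$ increases to
one, then $\mathcal{D}$ increases to $1-r_F^N$.

\subsection{Maximum Satisfaction Probability}

Let $n=|X|$, let $p_{\min}$ be the least positive transition probability
of $\mathcal{P}$, and put $c=p_{\min}^{\,n-1}$.

\begin{lem}\label{lem:value}
For all $r_F,\gamma_F\in(0,1)$ and all $x\in X$,
\[
V(x)\geq\Prb_{\max}[x\models\Acc]-n\rho/c.
\]
\end{lem}

\begin{IEEEproof}
Take $\gamma_F'\in(\gamma_F,1)$. Primes will denote the quantities
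obtained by replacing $\gamma_F$ with $\gamma_F'$, while $r_F$, and hence
$R$, stays the same. Let $\Gamma$ be the diagonal matrix of discounts. By
(D1), some stationary policy has value $V'$; let $P$ be its transition
matrix. By (\ref{eq:bellman}),
\[
V'=R+\Gamma'PV',\qquad V\geq R+\Gamma PV.
\]
Since $0\leq V'\leq1$, the difference $e=V'-V$ satisfies
\[
e\leq(\Gamma'-\Gamma)PV'+\Gamma Pe\leq(1-\gamma_F)\one+\Gamma Pe.
\]
The matrix $\Gamma P$ is nonnegative with row sums at most one, so
iterating gives
\begin{equation}
e\leq n(1-\gamma_F)\one+(\Gamma P)^ne.\label{eq:iterate}
\end{equation}

Let $d=e(z)$ be the largest entry of $e$. We claim that $d\leq n\rho/c$,
and may assume $d>0$. Then $V'(z)>0$, so the chain $P$ can reach $B$ from
$z$. A shortest such path has at most $n-1$ steps. It is followed with
probability at least $c$, and in that case $G_n\leq r_F$. Row $z$ of
$(\Gamma P)^n$ therefore has sum $\E_z[G_n]\leq1-c(1-r_F)$. Evaluating
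(\ref{eq:iterate}) at $z$ yields
\[
d\leq n(1-\gamma_F)+\bigl(1-c(1-r_F)\bigr)d,
\]
which is the claim.

Hence $V(x)+n\rho/c\geq V'(x)\geq\E^\pi_x[\mathcal{D}']$ for every policy
$\pi$. As $\gamma_F'\to1^-$, the last term tends to $\E^\pi_x[1-r_F^N]$.
This is at least the probability that $N=\infty$, which is
$\Prb^\pi[x\models\Acc]$ by Lemma~\ref{lem:acc}.
\end{IEEEproof}

\begin{thm}[cf.\ {\cite[Thm.~3]{Cai2020}}]\label{thm:main}
For every EP-MDP $\mathcal{P}$ there is $\eta>0$ with the following
property. If $1-r_F<\eta$ and $\rho<\eta$, then for every $x\in X$ and
every policy $\pi^*$ that is optimal at $x$,
\[
\Prb^{\pi^*}[x\models\Acc]=\Prb_{\max}[x\models\Acc].
\]
In particular, under (\ref{eq:regime}) this holds for all $\gamma_F$
sufficiently close to one.
\end{thm}

\begin{IEEEproof}
Otherwise there are parameter pairs $(r_k,\gamma_k)$ with $r_k\to1$ and
$\rho_k\to0$, for each of which the conclusion fails at some state. There
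are finitely many states and finitely many sets of state-action pairs.
Passing to a subsequence, we may assume that the failing state $x$ and the
set of greedy pairs do not depend on $k$. Let $\pi$ be an optimal policy
that fails at $x$ for the first parameter pair. By (D2), $\pi$ is optimal
at $x$ for every $k$. Lemma~\ref{lem:value} and (\ref{eq:path}) then give
\[
\Prb_{\max}[x\models\Acc]-n\rho_k/c\;\leq\;U_k^\pi(x)\;\leq\;
\E^\pi_x\bigl[1-r_k^N\bigr].
\]
As $k\to\infty$, the variable $1-r_k^N$ tends to the indicator of
$N=\infty$. By bounded convergence and Lemma~\ref{lem:acc}, the right side
tends to $\Prb^\pi[x\models\Acc]$. Thus $\pi$ attains
$\Prb_{\max}[x\models\Acc]$, a contradiction.
\end{IEEEproof}

\subsection{Consequences}

By Theorem~\ref{thm:main} and (D1), one deterministic stationary policy
solves Problem~\ref{prob:2} at all states. Any RL method that finds a
policy of maximum expected return solves Problem~\ref{prob:2}, and
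therefore also Problem~\ref{prob:1}.

\begin{cor}\label{cor:phi}
Let the LDGBA be suitable for $\phi$, and let the parameters be as in
Theorem~\ref{thm:main}. Every policy that is optimal at the initial state
of $\mathcal{P}$ induces a solution of Problem~\ref{prob:1}.
\end{cor}

\begin{IEEEproof}
The frontier is determined by the history, so $\mathcal{P}$ and the
standard product have the same policies. By Lemma~\ref{lem:acc} they also
have the same acceptance probabilities. By Theorem~\ref{thm:main} and
suitability, an optimal policy is accepted with probability
$\max_\xi\Prb^\xi_{\mathcal{M}}(\phi)$. Run it on $\mathcal{M}$, keeping
$(q,T)$ in memory. The labels of every accepted path satisfy $\phi$, so
this maximum is attained.
\end{IEEEproof}

In particular, if some policy satisfies $\phi$ with positive probability,
then so does every optimal one (cf.\ \cite[Thm.~2]{Cai2020}). The limit
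theorem on which the earlier proofs rest also follows.

\begin{cor}[{\cite[Thm.~1]{Bozkurt2020}}]\label{cor:limit}
Under (\ref{eq:regime}), $U^\pi(x)\to\Prb^\pi[x\models\Acc]$ for every
stationary policy $\pi$ and every $x\in X$.
\end{cor}

\begin{IEEEproof}
For the lower bound, apply Lemma~\ref{lem:value} to the chain induced by
$\pi$, viewed as an MDP with one action. For the upper bound, use
(\ref{eq:path}) and bounded convergence.
\end{IEEEproof}

\section{Case Studies}

Two small MDPs with a rewarded set $B$ illustrate the statements. Neither
is needed for the proof.

\textbf{(1) Role of the Ratio}: From an initial state outside $B$, action
$a$ enters a deterministic two-state cycle at its only state in $B$.
Action $b$ leads with probability $3/4$ to an absorbing state in $B$, and
otherwise to an absorbing state outside $B$. The acceptance probabilities
are $1$ and $3/4$, and the returns are
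\[
\gamma_F\frac{1-r_F}{1-r_F\gamma_F}=\frac{\gamma_F}{1+r_F\rho}
\qquad\text{and}\qquad\frac{3\gamma_F}{4}.
\]
If $r_F=\gamma_F>1/3$, the worse action $b$ is preferred, so the condition
on $\rho$ cannot be dropped. Under (\ref{eq:regime}) the optimal value is
$1-\rho+o(\rho)$, so the error in Lemma~\ref{lem:value} has the right
order in $\rho$.

\textbf{(2) A Single Accepting Visit}: Suppose that a chain visits $B$
exactly once. Its return is at most $1-r_F$ and tends to zero, although it
reaches $B$ surely. The limit of the return is thus the probability of
infinitely many visits, as in Corollary~\ref{cor:limit}. It can differ
from the probability of at least one visit, which is the limit printed in
\cite[Thm.~1]{Cai2020}. Our proof does not use that statement.

\section{Conclusion}

The maximum satisfaction theorem for the E-LDGBA reward follows from two
bounds. The return of a path is at most $1-r_F^N$, and the optimal value
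is at least the maximum satisfaction probability minus $n\rho/c$. Since
there are only finitely many sets of greedy pairs, these bounds force
exact optimality once $1-r_F$ and $\rho$ are small.

\end{document}
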